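# TESTING WITHOUT SPARSITY IN LARGE-SCALE FUNCTIONAL LINEAR REGRESSION: A SHARP THRESHOLD FOR MARKOV PREDICTORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many nuisance curves can be adjusted for when testing functional predictors, if neither the regression nor the dependence among the curves is sparse. For $p$ scalar predictors with unknown covariance, such problems become impossible once $p$ exceeds the sample size $n$ by a polynomial factor. We show that functional predictors can pass this barrier. Suppose that the $p$ curves form a Gaussian Markov process of order $\ell$ with unknown, dense and smoothly time-varying coefficients, and let $a=2\ell$ be the decay exponent of their eigenvalues. For alternatives of smoothness $\delta$, the minimax separation rate is $n^{-2\delta/(4\delta+2a+1)}+n^{-1/2}(p/n)^{a/2}$, up to logarithmic factors. A single predictor can be tested consistently if and only if $p=o(n^{1+1/a})$, which for Ornstein–Uhlenbeck predictors reads $p=o(n^{3/2})$. The rate is attained by a bootstrapped decorrelated score test whose size is asymptotically exact even for exponentially large $p$. Without the Markov property, consistent testing fails whenever $p\ge n^{1+\zeta}$ for a fixed $\zeta>0$.

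*Key words and phrases:* Decorrelated score, dense nuisance, functional data, information percolation, Markov process, minimax testing, multiplier bootstrap.

## 1. Introduction

Functional linear regression (FLR) relates a scalar response to a random curve through an integral against an unknown coefficient function. Its large-scale version records $p$ curves $X_i=(X_{i1},\dots,X_{ip})^\top$ on $[0,1]$ for each of $n$ independent subjects, and postulates

$$Y_i=\sum_{j=1}^p\int_0^1X_{ij}(t)\beta_j(t)\,dt+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where all variables are centered and $p$ may exceed $n$. For a nonempty set $\mathcal H\subset\{1,\dots,p\}$ of size $h$, the basic inferential problem is

$$H_0:\ \beta_j=0\text{ for all }j\in\mathcal H\qquad\text{versus}\qquad H_a:\ \beta_j\neq0\text{ for some }j\in\mathcal H.\tag{1.2}$$

For $p=1$, optimal tests are available (Hilgert, Mas and Verzelen (2013); Lei (2014)). For large $p$, Xue and Yao (2021) combined the decorrelated score of Ning and Liu (2017) with a multiplier bootstrap, and obtained a test of asymptotically exact size. Their conditions require that few $\beta_j$ be nonzero, and that the regression of the tested curves on the others be sparse. Both requirements are doubtful when the curves are signals from interacting brain regions. Some assumption is unavoidable, however, as Lundborg, Shah and Peters (2022) showed even for a single Gaussian nuisance curve.

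The literature on scalar predictors suggests that little can be done without sparsity. Dense coefficients can be handled if the precision matrix is known or sparse (Zhu and Bradic (2018); Bradic, Fan and Zhu (2022)). For a general well-conditioned covariance, the explained variance cannot be estimated consistently when $p\ge n^{1+\zeta}$ (Verzelen and Gassiat (2018)), and polynomial approximation of the inverse covariance gives consistency only for $p\le n^{1+o(1)}$ (Kong and Valiant (2018)). Recently, Lu (2026) found the minimax rate for one coefficient when $p/n$ is a constant larger than one, and it is already slower than $n^{-1/2}$. One would expect infinite-dimensional predictors to make matters worse.

The main contribution of this paper is to show that, for a standard nonparametric class of processes, they make matters better, and to determine by how much. We assume that the vector of curves is a Gaussian Markov process of order $\ell$. Its dynamics are unknown, may change over time, and may couple every pair of curves. With $a=2\ell$, we prove that the minimax separation rate for (1.2) is, up to logarithmic factors,

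$$\varepsilon_{n,p}=n^{-2\delta/(4\delta+2a+1)}+\frac1{\sqrt n}\Big(\frac pn\Big)^{a/2},\tag{1.3}$$

where $\delta$ is the smoothness of the alternative. The first term is the usual detection rate for a mildly ill-posed problem (Ingster, Sapatinas and Suslina (2012)). The second is the price of the nuisance curves, and it vanishes exactly when $p=o(n^{1+1/a})$. The nuisance coefficient functions need be neither sparse nor smooth. To our knowledge, no earlier test for (1.2) has guaranteed power when $p/n$ grows polynomially, the covariance is unknown, and both the coefficients and the dependence are dense.

Our method starts from the classical fact that the inverse covariance of a Gaussian Markov process is a differential operator (Pitt (1971); Krener, Frezza and Levy (1991)). Its coefficients satisfy a triangular system involving the jumps of the derivatives of the covariance kernel across the diagonal. The pivot of this system is revealed by the quadratic covariation of a single subject. The decorrelated score is therefore a polynomial of degree $a$ in the covariance kernel, and it can be estimated by multiplying independent estimates, as in Kong and Valiant (2018). No sample covariance is inverted. Markov structure has been used in functional data analysis for other purposes by Mohammadi, Santoro and Panaretos (2024) and Naepels and Panaretos (2026).

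For the lower bound, we show that a Gaussian observation is less informative than a few random edges of a signed graph. This allows us to use the information-percolation method of Polyanskiy and Wu (2020) and Abbe and Boix-Adserà (2020).

## 2. Estimation by Differentiating the Covariance Kernel

We write $|\cdot|$ for the Euclidean norm and $e_j$ for the $j$th coordinate vector. The symbol $\|\cdot\|$ denotes the $L^2$ norm of a possibly vector-valued function, or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius or Hilbert–Schmidt norm. A generic observation is $(X,Y)$, and the curves are fully observed. Fix an integer $\ell\ge1$ and a constant $M\ge2$, and put $a=2\ell$. Our first condition is the state-space form of the Markov property.

**(C1)** For a standard $p$-dimensional Brownian motion $W$,
$$dX^{(\ell-1)}(t)=\sum_{k=0}^{\ell-1}A_k(t)X^{(k)}(t)\,dt+\Sigma(t)^{1/2}dW(t).$$
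The initial state $(X(0),\dots,X^{(\ell-1)}(0))$ is centered Gaussian and independent of $W$, with covariance $\Gamma$ satisfying $\|\Gamma\|\le M$.

Condition (C1) covers correlated Brownian motions, Ornstein–Uhlenbeck processes, continuous-time vector autoregressions, and linear mixtures of Matérn processes of a common half-integer smoothness. As for integrated Brownian motion, the eigenvalues of each curve decay like $k^{-a}$, so $a$ plays the same role as in Xue and Yao (2021). The matrix $\Gamma$ and the $p\times p$ matrix functions $A_k$ and $\Sigma$ are unknown. We assume only that they are bounded and regular in time.

**(C2)** The functions $A_k$, $\Sigma$ and $\Sigma^{-1}$ extend holomorphically to $\mathcal O=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<1/M\}$, with operator norms at most $M$.

For the regression, we assume a bounded total signal.

**(C3)** The error $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, with $M^{-1}\le\sigma^2\le M$, and $\|\beta\|^2=\sum_j\|\beta_j\|^2\le M^2$.

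Let $K(t,v)=E\{X(t)X(v)^\top\}$ and $\gamma(t)=E\{YX(t)\}$. Put $L=\partial^\ell-\sum_{k<\ell}A_k\partial^k$, let $L^*$ be its formal adjoint, and write

$$\Omega=L^*\Sigma^{-1}L=\sum_{m=0}^aP_m(t)\,\partial^{a-m},\qquad P_0=(-1)^\ell\Sigma^{-1}.$$

The restrictions $K_+$ and $K_-$ of $K$ to the triangles $\mathcal T_+=\{t\ge v\}$ and $\mathcal T_-=\{t\le v\}$ of the unit square are analytic. Define the jumps

$$J_{kl}(t)=\partial_t^k\partial_v^l(K_+-K_-)(t,v)\big|_{v=t}.$$

**Proposition 1.** *Under* (C1)–(C3), *we have $\beta=\Omega\gamma$ and*

$$P_m=(-1)^m\sum_{i=0}^{m-1}P_i\,J_{a-i,\,m-1}\,P_0,\qquad m=1,\dots,a.\tag{2.1}$$

For instance, if $\ell=1$, $\Sigma=I$ and $A_0=A$ is constant, then $\Omega=-\partial^2+(A-A^\top)\partial+A^\top A$. In this case (2.1) gives $A-A^\top=-J_{20}$ and $A^\top A=J_{21}+J_{20}J_{11}$.

**Remark 1.** The quadratic covariation of $X^{(\ell-1)}$ on $[0,t]$ equals $\int_0^t\Sigma$ almost surely. Hence one subject determines $P_0$, whatever the value of $p$, and we treat $P_0$ as known. This has no counterpart for scalar predictors. The drift matrices $A_k$ are not revealed in this way, and they are the source of the second term in (1.3).

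For $\phi\in C_c^\infty(0,1)$, set $f_{j,\phi}=\sum_m(-\partial)^{a-m}(\phi P_m^\top e_j)$. Proposition 1 and integration by parts give
$$E\{Y\langle f_{j,\phi},X\rangle\}=\langle\beta_j,\phi\rangle\qquad\text{for every }\beta.$$
Thus $\langle f_{j,\phi},X\rangle$ is uncorrelated with every curve other than the $j$th, and $Y\langle f_{j,\phi},X\rangle$ is a decorrelated score.

We use a common fixed system of test functions. Fix an integer $d\ge1$ and a nonnegative, nonzero $\psi_0\in C_c^\infty(0,1)$. Let $\mathcal V_1$ consist of the products of $\psi_0$ with polynomials of degree less than $d$. Let $\mathcal V_s$ be the sum of the rescaled copies of $\mathcal V_1$ on $s$ equal subintervals of $[0,1]$, with orthonormal basis $\phi_1,\dots,\phi_{ds}$. The target is $\theta_{j,s}=(\langle\beta_j,\phi_k\rangle)_{k\le ds}$.

Take disjoint subsamples $I_0,\dots,I_a$, each of size $n_0$, and an integer $N\ge1$. The estimator is computed in three steps.

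(i) For $m=1,\dots,a$, project the entries of $n_0^{-1}\sum_{i\in I_m}X_i(t)X_i(v)^\top$ onto the polynomials of degree at most $N$, separately in $L^2(\mathcal T_+)$ and $L^2(\mathcal T_-)$. Let $\hat J^{[m]}_{kl}$ be the jumps of the resulting piecewise polynomial.

(ii) Set $\hat P_0=P_0$ and $\hat P_m=(-1)^m\sum_{i<m}\hat P_i\hat J^{[m]}_{a-i,m-1}P_0$.

(iii) Define $\hat f_{j,\phi}$ by substituting $\hat P_m$ for $P_m$ in $f_{j,\phi}$, and put
$$\hat\theta_{j,s}=\Big(n_0^{-1}\sum_{i\in I_0}Y_i\langle\hat f_{j,\phi_k},X_i\rangle\Big)_{k\le ds}.$$

Throughout, $c$ and $C$ denote positive constants that depend only on $\ell$, $M$, $d$ and, once these are introduced, on $\delta$, $\alpha$ and $\zeta$.

**Theorem 1.** *Under* (C1)–(C3), *for all $p,n_0,N,s$ and $j$, the estimator $\hat\theta_{j,s}$ and its covariance matrix $V_{j,s}$ satisfy*

1) $|E\hat\theta_{j,s}-\theta_{j,s}|\le Ce^{-cN}$;

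2) $\|V_{j,s}\|_F\le CN^Cn_0^{-1}\{s^{a+1/2}+(1+p/n_0)^a\}$;

3) $\|V_{j,s}\|_F\ge c/n_0$, *provided that $N\ge C$.*

The bias bound involves neither $p$ nor $s$. The dimension enters only through the variance, which a bootstrap can reproduce.

## 3. Bootstrapped Test for a General Hypothesis

Let $\lambda=\log(np)$, $N=\lceil\log^2n\rceil$, $B=\lceil\lambda^{8a+16}\rceil$ and $n_0=\lfloor n/\{2B(a+1)\}\rfloor$. From disjoint parts of the sample, compute $2B$ independent copies $\hat\theta^{(1)},\dots,\hat\theta^{(2B)}$ of the estimator. Let $\mathcal U$ be the set of pairs $u=(j,s)$ with $j\in\mathcal H$ and $s\le n$ a power of two, and put $T_{bu}=\hat\theta_u^{(2b-1)\top}\hat\theta_u^{(2b)}$. The test statistic and its multiplier version are

$$\hat T=\max_{u\in\mathcal U}\frac{\sum_{b\le B}T_{bu}}{(\sum_{b\le B}T_{bu}^2)^{1/2}},\qquad \hat T_g=\max_{u\in\mathcal U}\frac{\sum_{b\le B}g_bT_{bu}}{(\sum_{b\le B}T_{bu}^2)^{1/2}},$$

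where the $g_b$ are independent standard normal variables, independent of the data. We reject $H_0$ when $\hat T$ exceeds $\hat c(\alpha)$, the conditional $(1-\alpha)$-quantile of $\hat T_g$.

Let $\Theta_0$ be the set of distributions satisfying (C1)–(C3) and $H_0$. For $0<\delta\le d$, let $\Theta_1(\rho)$ be the set of distributions satisfying (C1)–(C3) for which some $j\in\mathcal H$ has $\|\beta_j\|\ge\rho$ and Sobolev norm $\|\beta_j\|_{H^\delta}\le M$.

**Theorem 2.** *Suppose that $\log p\le n^{1/(8a+17)}$, and let $\mathcal H$ be arbitrary. Then*

$$\lim_{n\to\infty}\ \sup_{P\in\Theta_0}\ \sup_{\alpha\in(0,1)}\big|P\{\hat T>\hat c(\alpha)\}-\alpha\big|=0.$$

*Moreover, for fixed $\alpha\in(0,1)$ and $\delta\in(0,d]$, and for $\rho=C\lambda^C\varepsilon_{n,p}$,*

$$\lim_{n\to\infty}\ \sup_{P\in\Theta_1(\rho)}P\{\hat T\le\hat c(\alpha)\}=0.$$

A supremum over an empty set is read as zero. The test uses $\ell$ and $d$, but not $\delta$, $M$ or $\sigma$. It requires no penalized fit and no choice of truncation level.

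## 4. Minimax Separation and the Sharp Threshold

Fix $\alpha\in(0,1)$. The minimax separation radius $\rho^*$ is the infimum of those $\rho$ for which some test $\varphi$ satisfies
$$\sup_{\Theta_0}E\varphi+\sup_{\Theta_1(\rho)}E(1-\varphi)\le\alpha.$$
We say that consistent testing is possible if $\rho^*\to0$. The following is our main result.

**Theorem 3.** *Under* (C1)–(C3), *for all $n$, $p$ and $\mathcal H$ with $h\le p/2$,*

$$c\min(\varepsilon_{n,p},1)\ \le\ \rho^*\ \le\ C\,\varepsilon_{n,p}\log^C(3+h/\varepsilon_{n,p}).$$

*In particular, for bounded $h$, consistent testing is possible if and only if*

$$p=o(n^{1+1/a}).$$

*The lower bound holds even if it is known that $\Sigma=I$, $\Gamma=0$ and the $A_k$ are constant.*

Theorem 3 identifies three regimes. Up to $p=n^{1+(2a+1)/\{a(4\delta+2a+1)\}}$, the dense nuisance costs at most a logarithmic factor relative to observing the tested curve alone. From there to $n^{1+1/a}$, the nuisance determines the rate. Beyond that point, some signals of fixed size are undetectable. Rougher curves permit more adjustment: the threshold is $n^{3/2}$ for $\ell=1$ and $n^{5/4}$ for $\ell=2$.

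The next result shows that the gain over scalar regression is due to the Markov property. Let $(\mathcal If)(t)=\int_0^tf$, and consider

$$X=\mathcal I^{\ell-1}U,\qquad U=W+Z\,\mathcal IW,\tag{4.1}$$

where $Z$ is an unknown constant matrix with $\|Z\|\le1/2$. These processes have known quadratic covariation and piecewise polynomial covariance kernels. Their covariance operators lie between $1/4$ and $9/4$ times that of $\mathcal I^{\ell-1}W$. In general, however, they are not Markov of order $\ell$.

**Theorem 4.** *Replace* (C1)–(C2) *by* (4.1) *in the definition of $\rho^*$. If $h\le p/2$ and $p\ge n^{1+\zeta}$ for a fixed $\zeta>0$, then $\liminf_{n\to\infty}\rho^*>0$.*

We close with the scope of these results. They assume Gaussian, fully observed curves of known Markov order, and Remark 1 would need a quantitative replacement for coarse or noisy sampling. The logarithmic tuning in Section 3 is chosen for ease of proof, and we make no claim about finite-sample performance. When $p$ exceeds $n^{1+1/a}$, Theorem 3 shows that further structure, such as the sparsity used by Xue and Yao (2021), is necessary.

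# Appendix

We use two standard facts about Gaussian polynomials (Janson (1997, Chapters 5 and 7)). If $\xi$ lies in the sum of the Wiener chaoses of order at most $k$, then

$$\|\xi\|_{L^r}\le(r-1)^{k/2}\|\xi\|_{L^2},\qquad r\ge2.\tag{H}$$

Also, the multiple Wiener integral $\mathsf I_k$ satisfies $E\,\mathsf I_k(f)^2\le k!\,\|f\|^2$.

## A. Proofs for Section 2

**Proof of Proposition 1.** Let $\Phi(t,u)$ be the transition matrix of the first-order system for $(X,\dots,X^{(\ell-1)})$. The coefficient matrix of this system has norm at most $1+\ell M$ on the convex set $\mathcal O$. Hence $\Phi$ is holomorphic on $\mathcal O^2$, and $\|\Phi\|\le C$ by Gronwall's inequality. Let $F(t)$ be the first block row of $\Phi(t,0)$, and let $G(t,u)$ be the $(1,\ell)$ block of $\Phi(t,u)$. Then $LF=0$, $L_tG=0$, and

$$G(t,u)=\frac{(t-u)^{\ell-1}}{(\ell-1)!}I+O(|t-u|^\ell).$$

Variation of constants gives

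$$K_+(t,v)=F(t)\Gamma F(v)^\top+\int_0^vG(t,u)\Sigma(u)G(v,u)^\top du,$$

and the same formula with upper limit $t$ for $K_-$. Both extend holomorphically to $\mathcal O^2$ with norm at most $C$. By Cauchy's estimates, their derivatives of any fixed order are bounded on $[0,1]^2$, uniformly in $p$. Put

$$D(t,v)=(K_+-K_-)(t,v)=-\int_v^tG(t,u)\Sigma(u)G(v,u)^\top du.$$

We have $L_tK_+=0$ and $L_tD=-\Sigma(t)G(v,t)^\top$. For vector-valued $f\in C_c^\infty(0,v)$, variation of constants gives $\int_0^v G(v,u)Lf(u)\,du=f(v)=0$. Thus $L_t^*\{G(v,t)^\top\}=0$ for $t<v$, and hence everywhere by analyticity. It follows that $\Omega_tD=\Omega_tK_\pm=0$.

The expansion of $G$ and the beta integral yield

$$D(t,v)=P_0(t)^{-1}\frac{(t-v)^{a-1}}{(a-1)!}+O(|t-v|^a).$$

Because $D$ is analytic, this implies

$$J_{kl}=0\quad(k+l<a-1),\qquad J_{kl}=(-1)^lP_0^{-1}\quad(k+l=a-1).\tag{A.1}$$

Apply $\partial_v^{m-1}$ to $\Omega_tD=0$ and set $v=t$. By (A.1),
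$$\sum_{i<m}P_iJ_{a-i,m-1}+(-1)^{m-1}P_mP_0^{-1}=0,$$
which is (2.1).

Finally, $\gamma(t)=\int_0^1K_-(t,v)\beta(v)\,dv+\int_0^tD(t,v)\beta(v)\,dv$. By (A.1), the first $a-1$ differentiations produce no boundary term, and the $a$th produces $P_0^{-1}\beta$. Hence $\Omega\gamma=\beta$. ∎

The formula for $\gamma$, the bound on $\Phi$, and the equation in (C1) also give

$$\max_{k\le a}\|\gamma^{(k)}\|\le C,\qquad \max_{k<\ell}E\{x^\top X^{(k)}(t)\}^2\le C|x|^2,\qquad E\Big(\int f^\top dX^{(\ell-1)}\Big)^2\le C\|f\|^2\tag{A.2}$$

for deterministic $x$ and $f$. In particular, $EY^2\le C$.

**Lemma 1.** *For $k+l\le3a$, $t\in[0,1]$ and unit vectors $x,y$,*
$$\|E\hat J^{[m]}_{kl}(t)-J_{kl}(t)\|\le Ce^{-cN},\qquad\operatorname{Var}\{x^\top\hat J^{[m]}_{kl}(t)y\}\le CN^C/n_0.$$

*Proof.* Work on either triangle, and let $\Pi_N$ be the projection in step (i). By the Markov and Nikolskii inequalities, the derivatives of order at most $3a$ of a polynomial of degree at most $N$ are bounded on the triangle by $CN^C$ times its $L^2$ norm. The sample kernel $\hat K$ satisfies $E\|x^\top(\hat K-K)y\|^2\le C/n_0$, by (A.2) and Gaussianity. This gives the variance bound.

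The function $f=x^\top K_\pm y$ is holomorphic and bounded by $C$ on $\mathcal O^2$. Truncating its Chebyshev expansion shows that $\|f-\Pi_Nf\|\le Ce^{-cN}$. The bias bound follows on applying the same polynomial inequalities to each term of $f-\Pi_Nf=\sum_{i\ge N}(\Pi_{i+1}-\Pi_i)f$. ∎

**Proof of Theorem 1.** Write $\kappa=1+p/n_0$, and let $\lesssim$ hide a factor $CN^C$.

*Part 1).* The estimates $\hat J^{[m]}$ are independent of $\hat P_0,\dots,\hat P_{m-1}$. Hence $\bar P_m=E\hat P_m$ satisfies (2.1) with $\bar J=E\hat J$ in place of $J$. By Lemma 1 and induction, $\sup_t\|\bar P_m-P_m\|\le Ce^{-cN}$. Integration by parts gives

$$E(\hat\theta_{j,s}\mid\hat P)=\Big(\Big\langle\phi_k,\ \sum_me_j^\top\hat P_m\gamma^{(a-m)}\Big\rangle\Big)_{k\le ds}.\tag{A.3}$$

The claim follows from $\Omega\gamma=\beta$, (A.2) and Bessel's inequality.

*Part 2).* For a fixed vector $z$, summing the variance bound of Lemma 1 over coordinates gives $E|\hat J_{kl}(t)^\top z|^2\lesssim\kappa|z|^2$. Moreover, $d\hat J_{kl}/dt=\hat J_{k+1,l}+\hat J_{k,l+1}$. Independence, Leibniz's rule and induction on $m$ now give, for unit vectors $x,y$ and $r\le\ell$,

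$$E|\partial^r\hat P_m(t)^\top x|^2\lesssim\kappa^m,\qquad\operatorname{Var}\{x^\top\hat P_m(t)y\}\lesssim\kappa^m/n_0.\tag{A.4}$$

For the second bound, use $\hat P_i\hat J-\bar P_i\bar J=\hat P_i(\hat J-\bar J)+(\hat P_i-\bar P_i)\bar J$.

Decompose $V_{j,s}=\operatorname{Cov}\{E(\hat\theta_{j,s}\mid\hat P)\}+E\operatorname{Cov}(\hat\theta_{j,s}\mid\hat P)$. By (A.2)–(A.4) and Bessel's inequality, the first matrix has trace $\lesssim\kappa^a/n_0$.

Regard the second matrix as a quadratic form on $\mathcal V_s$. Let $w_m=\hat P_m^\top e_j$, and let $X$ be independent of $\hat P$. The Gaussian fourth-moment bound shows that this form is at most $Cn_0^{-1}\sum_mQ_m$, where
$$Q_m(\phi)=E\langle\partial^{a-m}(\phi w_m),X\rangle^2.$$
The Frobenius norm is monotone on positive semidefinite matrices, so it suffices to bound each $\|Q_m\|_F$.

If $m>\ell$, then $Q_m(\phi)=E\langle\phi,w_m^\top X^{(a-m)}\rangle^2$. Bessel's inequality, (A.2) and (A.4) give $\|Q_m\|_F\le\operatorname{tr}Q_m\lesssim\kappa^m$.

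If $m\le\ell$, use $\|\phi^{(r)}\|\le Cs^r\|\phi\|$ on $\mathcal V_s$ to obtain

$$Q_m(\phi)=E\Big(\int\{\partial^{\ell-m}(\phi w_m)\}^\top dX^{(\ell-1)}\Big)^2\lesssim s^{a-2m}\kappa^m\|\phi\|^2.$$

Therefore $\|Q_m\|_F\lesssim s^{a-2m+1/2}\kappa^m$. The last expression is at most $s^{a+1/2}$ if $\kappa\le s^2$, and at most $\kappa^{a/2+1/4}\le\kappa^a$ otherwise.

*Part 3).* Write $\hat f=\hat f_{j,\phi_1}$. Conditioning on all the curves shows that the first diagonal entry of $V_{j,s}$ is at least $\sigma^2n_0^{-1}E\langle\hat f,X\rangle^2$. The law of $\hat f$ does not depend on $\beta$. Part 1), applied with $\beta=\phi_1e_j$, gives $E\{\langle\hat f,X\rangle\langle\phi_1e_j,X\rangle\}\ge1/2$ for $N\ge C$. The Cauchy–Schwarz inequality and (A.2) then give $E\langle\hat f,X\rangle^2\ge c$. ∎

## B. Proofs of Theorem 2 and the Upper Bound in Theorem 3

Put $\mu_u=|E\hat\theta_u|^2$. By independence of the two factors,

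$$ET_{bu}=\mu_u,\qquad\|V_u\|_F^2\le\operatorname{Var}(T_{bu})\le\|V_u\|_F^2+2\mu_u\|V_u\|_F.\tag{B.1}$$

A nonzero polynomial $\pi$ of degree less than $d$ satisfies $\langle\pi,\psi_0\pi\rangle>0$. By compactness and scaling, projection onto $\mathcal V_s$ therefore retains a fixed fraction of the norm of every piecewise polynomial of degree less than $d$ on the $s$ subintervals. A function with $H^\delta$ norm at most $M$ lies within $Cs^{-\delta}$ of such a piecewise polynomial. Hence, for the index $j$ in the definition of $\Theta_1(\rho)$,

$$\mu_{j,s}^{1/2}\ge c\rho-Cs^{-\delta}-Ce^{-cN}.\tag{B.2}$$

If $s\asymp n^{2/(4\delta+2a+1)}$ and $n_0\asymp n/B$, Theorem 1 gives

$$s^{-\delta}\le C\varepsilon_{n,p},\qquad\|V_{j,s}\|_F\le C(NB)^C\varepsilon_{n,p}^2.\tag{B.3}$$

We also need three published results. In each, $\mathsf Z$ is a centered Gaussian vector in $\mathbb R^m$, $m\ge3$, with unit variances.

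(G1) (Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1).) Let $\xi_1,\dots,\xi_B$, $B\ge4$, be i.i.d. centered vectors with the covariance of $\mathsf Z$. Suppose that $E|\xi_{1u}|^{2+r}\le\Lambda^r$ for $r=1,2$ and all $u$, and that $E\max_u\xi_{1u}^4\le2\Lambda^4$. Then the laws of $B^{-1/2}\sum_b\xi_b$ and $\mathsf Z$ differ on rectangles by at most
$$C\{\Lambda^2\log^7(mB)/B\}^{1/6}+C\{\Lambda^2\log^3(mB)/B^{1/2}\}^{1/3}.$$

(G2) (Chernozhukov, Chetverikov and Kato (2015, Theorem 2).) Changing the covariance entries by at most $\eta$ changes the distribution function of $\max_u\mathsf Z_u$ by at most $C\eta^{1/3}\{1\vee\log(m/\eta)\}^{2/3}$.

(G3) (Chernozhukov, Chetverikov and Kato (2015, Theorem 3).) For all $t$ and $\eta>0$, $P(|\max_u\mathsf Z_u-t|\le\eta)\le C\eta(\log m)^{1/2}$.

**Proof of Theorem 2.** All bounds below are uniform in the underlying distribution. Under $H_0$, let $\xi_{bu}=T_{bu}/\operatorname{Var}(T_{bu})^{1/2}$. Theorem 1 and (B.1) give $0\le E\xi_{bu}\le Cne^{-cN}$, which is smaller than any negative power of $n$ for large $n$. Let $R$ be the covariance matrix of $\xi_1$, let $\mathsf Z\sim N(0,R)$, and put
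$$S=B^{-1/2}\sum_b(\xi_b-E\xi_b),\qquad\hat R=B^{-1}\sum_b\xi_b\xi_b^\top.$$

Each $\xi_{bu}$ is a Gaussian polynomial of degree at most $k=4(a+1)$. We have $\log(|\mathcal U|B)\le C\lambda$ and $B\ge\lambda^{2k+8}$. By (H) with $r\asymp\lambda$, the centered vectors satisfy the hypotheses of (G1) with $\Lambda=C\lambda^{k/2}$. Thus the laws of $S$ and $\mathsf Z$ differ by $o(1)$ on rectangles. In particular, $\max_u|S_u|=O_P(\lambda^{1/2})$.

The entries of $\hat R-E\hat R$ are Gaussian polynomials of degree at most $2k$, with $L^2$ norm at most $CB^{-1/2}$. A second application of (H) gives
$$\max_{u,u'}|\hat R_{uu'}-R_{uu'}|=O_P(\lambda^kB^{-1/2})=O_P(\lambda^{-4}).$$
It follows that $\hat T=\max_uS_u+O_P(\lambda^{-3})$. By (G3), the Kolmogorov distance between $\hat T$ and $\max_u\mathsf Z_u$ tends to zero.

Given the data, $\hat T_g$ is the maximum of a centered Gaussian vector with covariances $\hat R_{uu'}/(\hat R_{uu}\hat R_{u'u'})^{1/2}$. By (G2), its conditional Kolmogorov distance from $\max_u\mathsf Z_u$ is $o_P(1)$. Since $\max_u\mathsf Z_u$ has a continuous distribution, the size statement follows.

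For the power statement, choose $u=(j,s)\in\mathcal U$ as in (B.2) and (B.3). If the constant in $\rho$ is large enough, then $\|V_u\|_F=o(\mu_u)$, so $T_{bu}/\mu_u\to1$ in $L^2$ by (B.1). Hence $\hat T\ge\{1-o_P(1)\}B^{1/2}$. On the other hand, a union bound gives $\hat c(\alpha)\le\{2\log(|\mathcal U|/\alpha)\}^{1/2}=o(B^{1/2})$. ∎

**Proof of the upper bound in Theorem 3.** Write $\varepsilon=\varepsilon_{n,p}$ and $\Lambda=\log(3+h/\varepsilon)$. Here we take $N=B=\lceil C\Lambda\rceil$, $s=\lceil n^{2/(4\delta+2a+1)}\rceil$ and $n_0=\lfloor n/\{2B(a+1)\}\rfloor$. Since $\rho^*\le M$ and $\varepsilon\ge n^{-1/2}$, the claim is trivial if $\varepsilon>1$ or $n_0=0$.

Otherwise, the bias in Theorem 1 is at most $\varepsilon$, and $\|V_{j,s}\|_F\le r^2$, where $r=C\Lambda^C\varepsilon\ge\varepsilon$. Reject if, for some $j\in\mathcal H$, more than half of the $T_{b,(j,s)}$ exceed $10r^2$.

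By (B.1) and Chebyshev's inequality, each exceedance has probability at most $1/4$ if $\beta_j=0$, and at least $3/4$ if $\mu_{j,s}\ge100r^2$. By (B.2), the latter condition holds for some $j\in\mathcal H$ on $\Theta_1(Cr)$. Hoeffding's inequality bounds the total error by $(h+1)e^{-B/8}\le\alpha$. ∎

## C. Proofs of the Lower Bounds

### C.1. A percolation bound for Gaussian observations

Let $\mathsf V$ be a finite set with two distinguished elements $x$ and $y$. Let $\Delta$ be a self-adjoint Hilbert–Schmidt operator on a separable Hilbert space $\mathbb H=\bigoplus_{v\in\mathsf V}\mathbb H_v$, with blocks $\Delta_{vv'}$. Put $w_{vv'}=\|\Delta_{vv'}\|_F^2$ and $w=\sum_{v,v'}w_{vv'}$.

For signs $\omega\in\{\pm1\}^{\mathsf V}$, let $\Delta_\omega$ have blocks $\omega_v\omega_{v'}\Delta_{vv'}$. Let $P_\omega$ be the law of the centered Gaussian process indexed by $\mathbb H$ with covariance $I+\Delta_\omega$. Fix $\omega_x=1$, draw the other signs independently and uniformly, and observe $n$ independent draws from $P_\omega$. Let $\bar P_\pm$ be the law of the sample given $\omega_y=\pm1$.

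**Lemma 2.** *There is an absolute constant $c_0>0$ such that, if $0<w\le c_0$, then for every $t>0$,*

$$\operatorname{TV}(\bar P_+,\bar P_-)^2\le\frac{162}t+2\sum_{(v_0,\dots,v_r)}\ \prod_{i=1}^r(2tn\,w_{v_{i-1}v_i}),$$

*where the sum is over all self-avoiding paths from $v_0=x$ to $v_r=y$.*

*Proof. Step 1: a bound for one observation.* Let $Q$ be the law with covariance $I$, and let $\mathcal L_\omega=dP_\omega/dQ$. If $z_i$ are the eigenvalues of $\Delta_\omega$, then
$$E_Q\mathcal L_\omega^{-2}=\prod_i(1+z_i)^{3/2}(1+3z_i)^{-1/2}\le4$$
for small $c_0$, because the $i$th factor is $1+O(z_i^2)$. The chaos expansion of the likelihood ratio is

$$\mathcal L_\omega=\sum_{r\ge0}\frac{\mathsf I_{2r}(\Delta_\omega^{\otimes r})}{2^rr!}.$$

Indeed, both sides have inner product $\exp(\langle f,\Delta_\omega f\rangle/2)$ with $\exp\{\mathsf I_1(f)-\|f\|^2/2\}$, for every $f\in\mathbb H$.

Let $\pi$ be any probability measure on the signs, and let $\nu\ll\pi$ be a signed measure of total mass zero. We write $\pi(\cdot)$ and $\nu(\cdot)$ for integrals over $\omega$. By (H), the bound $(2r)!\le4^r(r!)^2$, and the Cauchy–Schwarz inequality,

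$$\|\nu(\mathcal L)\|_{L^4(Q)}^2\le\Big(\sum_{r\ge1}3^r\|\nu(\Delta_\omega^{\otimes r})\|_F\Big)^2\le\sum_{r\ge1}18^r\|\nu(\Delta_\omega^{\otimes r})\|_F^2.$$

Convexity gives $\|1/\pi(\mathcal L)\|_{L^2(Q)}\le2$. For an ordered pair $e=(v,v')$, put $\omega_e=\omega_v\omega_{v'}$. Expanding the tensor powers in blocks, we obtain

$$E_Q\frac{\nu(\mathcal L)^2}{\pi(\mathcal L)}\le2\sum_{r\ge1}18^r\sum_{e_1,\dots,e_r}w_{e_1}\cdots w_{e_r}\ \nu(\omega_{e_1}\cdots\omega_{e_r})^2.\tag{C.1}$$

*Step 2: comparison with random edges.* Take $c_0\le1/54$, and consider a second experiment. With probability $2(18w)^r$, for $r\ge1$, it draws $r$ independent pairs from the law $w_e/w$, and reveals these pairs together with their values $\omega_e$. With the remaining probability it reveals nothing.

Given the pairs, let $\nu_o$ and $\pi_o$ be the masses that $\nu$ and $\pi$ give to a pattern $o$ of revealed values. Then
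$$\sum_o\frac{\nu_o^2}{\pi_o}\ge\Big(\sum_o|\nu_o|\Big)^2\ge\nu(\omega_{e_1}\cdots\omega_{e_r})^2.$$
Thus the analogue of the left side of (C.1) for the second experiment is at least the right side of (C.1).

For any two densities,
$$\operatorname{KL}(f_1\|f_0)=\int_0^1(1-z)\int\frac{(f_1-f_0)^2}{f_0+z(f_1-f_0)}\,dz.$$
Hence, for every pair of priors on $\omega$, the second experiment gives at least as large a Kullback–Leibler divergence as the Gaussian one. That is, it is *less noisy*; this chi-squared criterion is due to Makur and Polyanskiy (2018). Replacing conditionally independent observations by less noisy ones cannot decrease their mutual information with $\omega_y$ (Polyanskiy and Wu (2020, Theorem 3)).

*Step 3: percolation.* The pairs drawn in $n$ repetitions of the second experiment form a random graph that is independent of $\omega$. If $y$ is not connected to $x$, flipping all signs in the component of $y$ preserves everything revealed, so $\omega_y$ is conditionally uniform. The mutual information between $\omega_y$ and the Gaussian sample is therefore at most $P(x\leftrightarrow y)\log2$. By Pinsker's inequality, it is at least $\operatorname{TV}(\bar P_+,\bar P_-)^2/2$.

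The total number of drawn pairs has mean $36nw/(1-18w)^2\le81nw$, so it exceeds $tnw$ with probability at most $81/t$. Given this number, the pairs are i.i.d. If it is at most $tnw$, a fixed self-avoiding path is present with probability at most $\prod_i(2tn\,w_{v_{i-1}v_i})$. A union bound completes the proof. ∎

### C.2. The least favorable design

Assume that $1\in\mathcal H$, and fix an integer $k\ge1$. Constants in this subsection may depend on $k$. We shall take $k=\ell$ for Theorem 3, and $k$ large for Theorem 4.

Suppose that $p\ge4k$. Since $h\le p/2$, we can choose disjoint blocks $\mathcal B_1,\dots,\mathcal B_{2k}\subset\mathcal H^c$, each of size $q=\lfloor p/(4k)\rfloor$. Given signs $\omega$, put $u_0=e_1$ and $u_m=q^{-1/2}\sum_{v\in\mathcal B_m}\omega_ve_v$. For a small constant $\eta>0$, let $X$ be given by (4.1) with

$$Z=\eta\sum_{m=1}^k\big(u_mu_{m-1}^\top+u_{2k-m}u_{2k-m+1}^\top\big).$$

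Up to the factor $\eta$, this matrix acts as
$$u_0\to u_1\to\cdots\to u_k\leftarrow\cdots\leftarrow u_{2k},$$
and $Zu_k=0$. Hence $\|Z\|\le2\eta$ and $Z^{k+1}=0$.

It follows that $W=\sum_{m=0}^k(-Z)^m\mathcal I^mU$. When $k=\ell$, this reads

$$dX^{(\ell-1)}=-\sum_{m=1}^\ell(-Z)^mX^{(\ell-m)}dt+dW.\tag{C.2}$$

In that case (C1) and (C2) hold with constant $A_0,\dots,A_{\ell-1}$, $\Sigma=I$ and $\Gamma=0$.

*The response.* The process $f\mapsto\int f^\top dU$ has covariance operator $\mathcal S=(I+Z\mathcal I)(I+Z\mathcal I)^*$. Choose $\psi\in C_c^\infty(0,1)$ with $\|\psi^{(2k)}\|=1$. For a further sign $\omega_y$ and $0<\tau\le\eta$, put

$$g=\omega_y\tau\psi^{(2k)}u_{2k},\qquad\chi=\mathcal S^{-1}g,\qquad Y=\int\chi^\top dU+\epsilon,\qquad\sigma^2=1-\langle g,\mathcal S^{-1}g\rangle.$$

For small $\eta$, we have $\sigma^2\in[1/2,1]$. Moreover, $EY^2=1$ and $E(Y\int f^\top dU)=\langle f,g\rangle$. Thus $Y$ is correlated only with the last block.

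On derivatives of $\psi$, the operators $\mathcal I$ and $-\mathcal I^*$ both lower the order of differentiation by one. Therefore

$$\chi=\omega_y\tau\sum_{m,m'=0}^k(-1)^{m'}\psi^{(2k-m-m')}\,(Z^\top)^mZ^{m'}u_{2k}.$$

In particular, $\chi$ is smooth and compactly supported. Integration by parts shows that (1.1) holds with $\beta=(-\partial)^\ell\chi$, and $\|\beta\|\le C\tau$.

Now $(Z^mu_0)^\top Z^{m'}u_{2k}=\eta^{m+m'}u_m^\top u_{2k-m'}$ vanishes unless $m=m'=k$. Consequently,

$$\beta_1=\omega_y\beta_*,\qquad\beta_*=(-1)^{k+\ell}\tau\eta^{2k}\psi^{(\ell)},$$

and $\beta_j=0$ for the other $j\in\mathcal H$. Add $\langle\beta_*,X_{i1}\rangle$ to each $Y_i$, which is a fixed invertible transformation of the data. If $\tau$ is below a small constant, the transformed law belongs to $\Theta_0$ when $\omega_y=-1$, and to $\Theta_1(c\tau)$ when $\omega_y=1$. Hence

$$\operatorname{TV}(\bar P_+,\bar P_-)<1-\alpha\quad\Longrightarrow\quad\rho^*\ge c\tau.\tag{C.3}$$

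*The total variation distance.* We work with the untransformed data, and observe that $X$ and $U$ determine each other. Apply Lemma 2 with $\mathsf V=\{1,\dots,p\}\cup\{y\}$ and $x=1$, taking $\mathbb H_v=L^2[0,1]$ for $v\le p$ and $\mathbb H_y=\mathbb R$. The covariance of $(dU,Y)$ is $I+\Delta_\omega$, where

$$\Delta_\omega=\begin{pmatrix}Z\mathcal I+Z^\top\mathcal I^*+ZZ^\top\mathcal I\mathcal I^*&g\\ g^*&0\end{pmatrix}.$$

This has the required dependence on the signs. Since $\|\mathcal I\|_F<1$ and $\|Z\|_F^2=2k\eta^2$, we have $w\le c_0$ for small $\eta$.

The matrix $ZZ^\top$ is a linear combination of the $u_mu_m^\top$. Hence the weights are nonzero only within a set, or between consecutive sets, in the list $\{1\},\mathcal B_1,\dots,\mathcal B_{2k},\{y\}$. They are at most $1/q$ on edges at $1$, at most $\tau^2/q$ on edges at $y$, and at most $1/q^2$ on all other edges.

A path of positive weight from $1$ to $y$ has $r\ge2k$ interior vertices, and there are at most $(3q)^r$ such paths for each $r$. If $q\ge12tn$, the sum in Lemma 2 is therefore at most

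$$\sum_{r\ge2k}(3q)^r(2tn)^{r+1}\tau^2q^{-2r}\le4tn\tau^2\Big(\frac{6tn}q\Big)^{2k}.$$

Take $t=400/(1-\alpha)^2$ and $\tau=c\min\{1,n^{-1/2}(p/n)^k\}$, with $c$ small. Lemma 2 and (C.3) give

$$\rho^*\ge c\min\{1,\ n^{-1/2}(p/n)^k\}\qquad\text{whenever }p\ge Cn.\tag{C.4}$$

This holds for the class (4.1) with every $k$. By (C.2), it also holds for the class (C1)–(C2) with $k=\ell$.

**Proof of Theorem 4.** Apply (C.4) with a fixed $k\ge1/(2\zeta)$. ∎

**Proof of the lower bound in Theorem 3.** With $k=\ell$, (C.4) gives the second term of (1.3), truncated at one, when $p\ge Cn$. When $p<Cn$, that term is bounded by a constant multiple of the first. It remains to obtain the first term, for which we use the standard random-sign argument.

Let $X=\mathcal I^{\ell-1}W$ and $s=\lceil n^{2/(4\delta+2a+1)}\rceil\le n$. Put $\tau^2=c_1s^{1/2}/n$, with $c_1\le1/2$. Take $\psi\in C_c^\infty(0,1)$ with $\|\psi\|=1$, and for independent uniform signs define
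$$\chi_\omega(t)=\tau\sum_{i\le s}\omega_i\psi(st-i+1).$$
Let $Y=\int\chi_\omega\,d(e_1^\top W)+\epsilon$, with $\sigma^2=1-\tau^2$. Then $\beta_1=(-\partial)^\ell\chi_\omega$, and the other coefficient functions vanish. By scaling and interpolation,
$$\|\beta_1\|\asymp\tau s^\ell\asymp c_1^{1/2}n^{-2\delta/(4\delta+2a+1)},\qquad\|\beta_1\|_{H^\delta}\le C\tau s^{\ell+\delta}\le Cc_1^{1/2}.$$

Let $Q$ be the null law with $\beta=0$ and $\sigma=1$. By Mehler's formula, the likelihood ratios for one observation satisfy $E_Q\mathcal L_\omega\mathcal L_{\omega'}=(1-z)^{-1}$, where
$$z=\langle\chi_\omega,\chi_{\omega'}\rangle=\tau^2s^{-1}\sum_i\omega_i\omega_i'.$$
For $|z|\le1/2$, we have $(1-z)^{-1}\le e^{z+z^2}$. The second moment of the likelihood ratio of the $n$-sample mixture is thus at most
$$\exp\{n\tau^4+n^2\tau^4/(2s)\}\le e^{2c_1^2}.$$
For small $c_1$, the mixture is within total variation distance less than $1-\alpha$ of the null law. Hence $\rho^*\ge cn^{-2\delta/(4\delta+2a+1)}$.

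Finally, the second term of (1.3) equals $(p/n^{1+1/a})^{a/2}$. For bounded $h$, the two bounds in Theorem 3 show that $\rho^*\to0$ if and only if this term tends to zero. ∎

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *The Annals of Applied Probability* **30**, 1066–1090.

Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *The Annals of Statistics* **50**, 615–639.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* **162**, 47–70.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *The Annals of Probability* **45**, 2309–2352.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *The Annals of Statistics* **41**, 838–869.

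Ingster, Y. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *The Annals of Statistics* **40**, 1524–1549.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* **31**.

Krener, A. J., Frezza, R. and Levy, B. C. (1991). Gaussian reciprocal processes and self-adjoint stochastic differential equations of second order. *Stochastics and Stochastics Reports* **34**, 29–56.

Lei, J. (2014). Adaptive global testing for functional linear models. *Journal of the American Statistical Association* **109**, 624–634.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. *arXiv:2610.06875*.

Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. *Journal of the Royal Statistical Society, Series B* **84**, 1821–1850.

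Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory* **64**.

Mohammadi, N., Santoro, L. V. and Panaretos, V. M. (2024). Nonparametric estimation for SDE with sparsely sampled paths: An FDA perspective. *Stochastic Processes and their Applications* **167**, 104239.

Naepels, U. and Panaretos, V. M. (2026). Inference for functional data under Markov constraints. *arXiv:2604.18229*.

Ning, Y. and Liu, H. (2017). A general theory of hypothesis tests and confidence regions for sparse high dimensional models. *The Annals of Statistics* **45**, 158–195.

Pitt, L. D. (1971). A Markov property for Gaussian processes with a multidimensional parameter. *Archive for Rational Mechanics and Analysis* **43**, 367–391.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* **2**, 1–24. Numbering as in *arXiv:1806.04195*.

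Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

Xue, K. and Yao, F. (2021). Hypothesis testing in large-scale functional linear regression. *Statistica Sinica* **31**, 1101–1123.

Zhu, Y. and Bradic, J. (2018). Significance testing in non-sparse high-dimensional linear models. *Electronic Journal of Statistics* **12**, 3312–3364.
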